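# Wright Manifolds and the Volume-Minimizing Exponential Families of the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator dynamics with payoffs in a fixed linear space foliate the probability simplex into invariant exponential families. For multiple games, one leaf is the Wright manifold of independent choices. We determine all exponential families on a finite set that have zero mean curvature in the Fisher–Rao metric. Once states with equal sufficient statistics are merged, they are exactly the families generated by independent binary decisions, each offered on an event whose indicator is affine in the earlier decisions. Every such family minimizes volume within the simplex. In particular, independence is the unique smooth rule of least volume for coupling marginals. The same families are characterized by unbiasedness of the maximum likelihood estimate of the probability vector, and by agreement with Wachspress coordinates.

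**Keywords:** Replicator dynamics, Wright manifold, Minimal submanifolds, Information geometry

## 1 Introduction

### 1.1 Overview, Contribution

Boll et al. (2024) embed the state space $\mathcal W=\mathcal S_c^n$ of $n$ populations into the simplex $\mathcal S_N$ of joint distributions, $N=c^n$, by the product map $T$. They prove that $T$ is a Fisher–Rao isometry onto the generalized Wright manifold $\mathcal T$, and that it turns multi-population replicator dynamics into single-population dynamics with additive payoffs. The multi-game dynamics of Hashimoto (2006) have payoffs of the same kind.

Such dynamics preserve a whole foliation of $\mathcal S_N$, of which $\mathcal T$ is one leaf. Boll et al. single out $\mathcal T$ by maximum entropy. We ask whether the metric alone singles it out: *does $\mathcal T$ minimize volume, and which other payoff structures have a leaf that does?*

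We answer this for every linear space of payoff vectors on a finite strategy set that contains the constants and separates strategies. Throughout, *minimal* means having zero mean curvature.

- A leaf is minimal exactly if it minimizes volume within the simplex (Theorem 3.2).
- The minimal leaves are exactly the *sequential Wright manifolds* of Definition 4.1 (Theorem 4.2). This is the main result.
- Among all smooth right inverses of marginalization, $T$ alone has least volume (Corollary 4.3).
- A leaf is minimal exactly if sampling from it and projecting back is unbiased. If the bias vanishes to first order on the leaf, it vanishes for every sample size (Theorem 5.1).
- The same list describes the polytopes on which maximum entropy coordinates and Wachspress coordinates agree (Theorem 5.2).

The closest earlier findings known to us are the following.

- Minimality of $\mathcal T$ itself is known. It follows from Takahashi (1966), and also from the work of Heaton et al. (2022) on tensors of fixed multilinear rank. Kerckhove and Lawlor (1999) prove that certain determinantal cones minimize area, under a restriction on the format. We work in the positive orthant and need no such restriction.
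- Huh (2014) and Duarte et al. (2021) show that a rational maximum likelihood estimator is a product of powers of linear forms. Toric examples are studied by Clarke and Cox (2020), Davies et al. (2021) and Duarte et al. (2026). Here rationality is not assumed, but derived from the minimal surface equation. The polytopes that result are the 0/1 members of a class introduced by Nakajima (1986).
- Mano (2025, Theorem 2.9) ties unbiased maximum likelihood estimation to decomposability, with a necessity argument for graphical models. Theorem 5.1 covers all finite exponential families, where further examples occur.
- Romanowska et al. (2023, Theorem 5.5) show that maximum entropy and Wachspress coordinates agree on products of simplices. Theorem 5.2 finds all polytopes with this property.

### 1.2 Organization

Section 2 introduces the leaves. Section 3 relates mean curvature to volume, and Section 4 states the classification. Section 5 gives two further characterizations, and Section 6 concludes. The longer arguments are in the appendices.

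### 1.3 Basic Notation

Let $\Gamma$ be a set of $N$ strategies. For $A\subseteq\Gamma$ and $p\in\mathbb R^\Gamma$, we write $\mathbf 1_A$ for the indicator vector and $p(A)=\sum_{\gamma\in A}p_\gamma$. The symbol $\diamond$ is the componentwise product. Functions of vectors are taken componentwise. Volumes of smooth maps are counted with multiplicity.

## 2 Preliminaries

### 2.1 Fisher–Rao Geometry, Invariant Leaves

The open simplex $\mathcal S_N\subset\mathbb R^\Gamma$ carries the metric $\langle u,v\rangle_g=\langle u/p,v\rangle$. The gradient of $p\mapsto\langle f,p\rangle$ is $R_pf$, where $R_p=\operatorname{Diag}(p)-pp^\top$.

A *payoff space* is a linear subspace $L\subseteq\mathbb R^\Gamma$ that contains the constants and separates the points of $\Gamma$. Put $m=\dim L-1$. The *leaves* of $L$ are the $m$-dimensional exponential families
$$\mathcal E=\{p\in\mathcal S_N:\log(p/p_0)\in L\},\qquad p_0\in\mathcal S_N .$$
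Their tangent spaces are $R_pL$, so they are invariant under $\dot p=R_pF(p)$ whenever $F$ takes values in $L$. We write $\widehat{\mathcal E}=\mathbb R_{>0}\,\mathcal E$ for the cone over $\mathcal E$.

Separation of points is only a normalization. Strategies that $L$ does not separate keep fixed ratios on each leaf, and merging them does not affect the criterion of Lemma 3.1(ii).

### 2.2 Marginalization and Its Inverse

Let the columns of $Q$ be a basis $\mathbf 1_\Gamma,b_1,\dots,b_m$ of $L$, and let $a_\gamma\in\mathbb R^{m+1}$ be its rows. Put $M=Q^\top$ and $\mu=(\mu_0,\dots,\mu_m)=Mp$. Define
$$P=\operatorname{conv}\{a_\gamma\},\qquad C=M(\mathbb R_{>0}^\Gamma).$$
We identify $f\in L$ with the linear form on $\mathbb R^{m+1}$ that has value $f_\gamma$ at $a_\gamma$. Thus $f(Mp)=\langle f,p\rangle$. A face of $P$ is identified with the set of strategies lying on it. An *event* is a nonempty set $A\subseteq\Gamma$ with $\mathbf 1_A\in L$, and $\ell_A$ denotes its linear form.

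We use Birch's theorem (see Barndorff-Nielsen, 1978): $M\colon\widehat{\mathcal E}\to C$ is an analytic diffeomorphism, and its inverse $T$ extends continuously to $\overline C$. The map $T$ is homogeneous of degree one, and $\Pi=T\circ M$ retracts $\mathcal S_N$ onto $\mathcal E$. For additive payoffs on $\{1,\dots,c\}^n$ and $\mathcal E=\mathcal T$, these are the maps of Boll et al., up to the choice of coordinates.

For $p>0$ define
$$G(p)=\sum_\gamma p_\gamma a_\gamma a_\gamma^\top,\quad D(p)=\det G(p),\quad \kappa_p(\gamma)=\langle a_\gamma,G(p)^{-1}a_\gamma\rangle,\quad \Delta=D\circ T .$$
The vector $\kappa_p$ is the Euclidean gradient of $\log D$. For $p\in\mathcal S_N$, a Schur complement shows that $D(p)$ is the determinant of the covariance matrix of $b_1,\dots,b_m$. A change of basis of $L$ multiplies $D$ by a constant and preserves $\kappa_p$.

Let $\partial_\gamma$ be the derivative on $C$ in direction $a_\gamma$. Writing $T(\mu)=p_0\diamond\exp(Q\theta(\mu))$, we have $d\theta=G^{-1}d\mu$. Hence, at $p=T(\mu)$,
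$$\partial_\beta\log T_\gamma=\langle a_\gamma,G(p)^{-1}a_\beta\rangle=\partial_\gamma\log T_\beta,\qquad \partial_\gamma\log T_\gamma=\kappa_p(\gamma).\tag{1}$$

## 3 Leaves of Least Volume

**Lemma 3.1 (Mean Curvature Lemma).** *For a leaf $\mathcal E$ of a payoff space $L$, the following are equivalent.*

(i) *$\mathcal E$ is minimal in $\mathcal S_N$.*

(ii) *$\kappa_p\in L$ for all $p\in\widehat{\mathcal E}$.*

(iii) *$\partial_\gamma(T_\gamma/\Delta)=0$ for all $\gamma$.*

(iv) *There is a smooth $\Psi>0$ on $C$ with $\partial_\gamma(T_\gamma\Psi)=0$ for all $\gamma$.*

*Proof.* The map $y=2\sqrt p$ sends $\mathcal S_N$ isometrically onto an open part of a sphere. A submanifold of a sphere is minimal exactly if its cone is minimal in Euclidean space. Parametrize the cone by $\theta$. Its tangent space is $\sqrt p\diamond L$, its metric is $G(p)$, and
$$\sum_{i,j}(G^{-1})_{ij}\frac{\partial^2y}{\partial\theta_i\partial\theta_j}=\tfrac12\sqrt p\diamond\kappa_p .$$
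The mean curvature vector is the normal component of this vector. So (i) and (ii) are equivalent.

If $\kappa_p\in L$, then $M\circ T=\mathrm{id}$ gives
$$\partial_\gamma\log\Delta=\langle\kappa_p,\partial_\gamma T\rangle=\kappa_p(M\partial_\gamma T)=\kappa_p(a_\gamma).$$
With (1), this is (iii), which implies (iv). Finally, (iv) and (1) give $\kappa_p=-Q\nabla\log\Psi\in L$. ∎

Call $\mathcal E$ *volume-minimizing* if $\operatorname{vol}(f)\ge\operatorname{vol}(K)$ whenever $K\subset\mathcal E$ is a compact smoothly bounded domain, $Y$ is a compact $m$-manifold, and a smooth map $f\colon Y\to\mathcal S_N$ sends $\partial Y$ diffeomorphically onto $\partial K$. The manifold $Y$ need not be orientable.

**Theorem 3.2 (Least Volume Theorem).** *For a leaf $\mathcal E$ of a payoff space, the following are equivalent.*

(a) *$\mathcal E$ is minimal.*

(b) *$D(p)\le D(\Pi(p))$ for all $p\in\mathcal S_N$.*

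(c) *$\operatorname{vol}(\Pi\circ f)\le\operatorname{vol}(f)$ for every smooth map $f$ of an $m$-manifold into $\mathcal S_N$.*

(d) *$\mathcal E$ is volume-minimizing.*

*Proof.* Section B.1. ∎

The proof combines a calibration (Harvey and Lawson, 1982) with the concavity argument of D-optimal design (Kiefer and Wolfowitz, 1960). For $\mathcal T$, condition (b) is Fischer's inequality: a covariance determinant is at most the product of the determinants of its diagonal blocks. The theorem concerns volume and not length. For two binary games near perfect correlation, $\Pi$ stretches some vectors by almost $\sqrt2$.

## 4 Sequential Decisions and Multiple Games

**Definition 4.1 (Sequential Wright Manifold).** A *decision scheme* starts from the one-point set $\Gamma_0=\mathbb R^0$. For $i=1,\dots,m$, choose an affine function $r_i$ on $\mathbb R^{i-1}$ whose values on $\Gamma_{i-1}$ lie in $\{0,1\}$ and are not all zero. Put
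$$\Gamma_i=\{(\gamma,y)\in\Gamma_{i-1}\times\{0,1\}:y\le r_i(\gamma)\}.$$
The payoff space of the scheme consists of the affine functions on $\Gamma_m$. Its *sequential Wright manifold* consists of the distributions
$$p(s)_\gamma=\prod_{i=1}^m s_i^{\gamma_i}(1-s_i)^{r_i(\gamma)-\gamma_i},\qquad s\in(0,1)^m.\tag{2}$$

Thus an agent faces decision $i$ if $r_i(\gamma)=1$, and then accepts it independently with probability $s_i$.

We have $\log p(s)\in L$. Moreover, the mean $\mu$ of any positive distribution on $\Gamma_m$ satisfies $0<\mu_i<r_i(\mu)$. By induction on $i$, it is also the mean of $p(s)$ for
$$s_i=\mu_i/r_i(\mu).\tag{3}$$
So (2) is the entire leaf through the barycenter, and (3) gives its map $T$.

**Theorem 4.2 (Classification Theorem).** *For a leaf $\mathcal E$ of a payoff space $L$, the following are equivalent.*

(a) *$\mathcal E$ is minimal.*

(b) *There are a set $\mathcal A$ of events and nonzero integers $e_A$ such that*
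$$p_\gamma=\prod_{A\in\mathcal A:\ \gamma\in A}p(A)^{e_A}\qquad\text{for all }p\in\widehat{\mathcal E},\ \gamma\in\Gamma.\tag{4}$$

(c) *Up to relabeling strategies, $\mathcal E$ is a sequential Wright manifold.*

*In particular, the only leaf of $L$ that can be minimal is the one through the barycenter.*

*Proof.* Section B.2. ∎

Several familiar manifolds occur in this list.

- *Multiple games.* Encode a choice among $c$ options by $c-1$ binary decisions. Each is offered if the earlier ones of the same game were declined, so $r_i$ is one minus their sum. Doing this for $n$ games gives $\mathcal T$.
- *Extensive forms.* Under perfect recall, a plan specifies an action at an information set exactly if it contains the player's own preceding action. Distributions over such plans induced by completely mixed behavior strategies therefore form a sequential Wright manifold. Compare Cressman (2003).
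- *Routing.* In an acyclic network, the indicator that a path visits an inner node is the sum of the indicators of the incoming edges. Hence the positive Markov distributions on source–sink paths form a sequential Wright manifold.
- *Graphical models.* Decomposable models satisfy (4) by the clique–separator formula (Lauritzen, 1996). Other undirected graphical models do not, since their estimator $T$ is not rational (Geiger et al., 2006, Theorem 4.4).

Rationality of $T$ alone is not enough. The Hardy–Weinberg curve has rational $T$, but is not minimal by Lemma A.1.

**Corollary 4.3 (least volume property).** *Let $\sigma\colon\mathcal W\to\mathcal S_N$ be smooth, and suppose that $\sigma(W)$ has marginals $W$ for every $W\in\mathcal W$. Then $\operatorname{vol}(\sigma)\ge\operatorname{vol}(\mathcal S_c)^n$, with equality exactly if $\sigma=T$.*

*Proof.* Section B.3. ∎

## 5 Finite Populations and Barycentric Coordinates

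Let $u_k$ be the empirical distribution of $k$ independent draws from $p\in\mathcal E$. Then $\Pi(u_k)$ is the maximum likelihood estimate of $p$ in $\overline{\mathcal E}$. On $\mathcal T$, the step $p\mapsto\Pi(u_k)$ is random drift followed by complete reshuffling of the games. The role of embedding curvature in such expansions is classical (see Komaki, 1996). The new point is that one asymptotic coefficient decides the matter for all $k$.

**Theorem 5.1 (Neutral Sampling).** *For a leaf $\mathcal E$ of a payoff space, the following are equivalent.*

(a) *$\mathcal E$ is minimal.*

(b) *$\mathbb E\,\Pi(u_k)=p$ for all $p\in\mathcal E$ and all $k\ge1$.*

(c) *$\mathbb E\,\Pi(u_k)=p+o(1/k)$ for all $p\in\mathcal E$.*

*Proof.* Assume (a). By Theorem 4.2 we may take $p=p(s)$, and we induct on $m$. Let $\hat\mu=Mu_k$, and let $\hat q$ be the estimate for the first $m-1$ decisions. By (2), (3) and continuity,
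$$\Pi(u_k)_{(\gamma,y)}=\hat q_\gamma\,\hat s^{\,y}(1-\hat s)^{r_m(\gamma)-y},\qquad \hat s=\hat\mu_m/r_m(\hat\mu).$$
If $r_m(\hat\mu)=0$, then $\hat q$ vanishes on $\{r_m=1\}$ and we may set $\hat s=s_m$.

Condition on the first $m-1$ decisions of all sampled agents. This fixes $\hat q$, and $\hat s$ has conditional mean $s_m$. The displayed expression is affine in $\hat s$, so (b) follows by induction. Clearly (b) implies (c).

Assume (c) and put $\mu=Mp$. The vector $\hat\mu$ has covariance $(G-\mu\mu^\top)/k$ and third absolute central moment $O(k^{-3/2})$. The map $T$ is bounded on $P$ and smooth near $\mu$. By homogeneity, its Hessians annihilate $\mu$. Taylor's formula gives
$$\mathbb E\,T_\gamma(\hat\mu)-p_\gamma=\frac{p_\gamma}{2k}\Big(\kappa_p(\gamma)+\Big\langle a_\gamma,\sum_{i,j}G_{ij}\frac{\partial^2\theta}{\partial\mu_i\partial\mu_j}\Big\rangle\Big)+O(k^{-3/2}).$$
So (c) forces $\kappa_p\in L$, and Lemma 3.1 gives (a). ∎

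The scheme $r_1=1$, $r_2=r_3=\gamma_1$ describes an outside option followed by two binary games. It has five strategies and dimension three, so it is an unbiased family that is not a graphical model.

Now let the $a_\gamma$ be the vertices of an arbitrary polytope $P$. Its *maximum entropy coordinates* are the functions $T_\gamma$ of the leaf through the barycenter. Its *Wachspress coordinates* $w_\gamma(\mu)$ are the relative volumes of the pyramids from the origin over the facets of the polar of $P-\mu$ (Warren, 1996; Ju et al., 2005). In terms of the dual cone $C^*$, this reads $w_\gamma=\Phi_\gamma/\Phi$, where
$$\Phi(\mu)=\int_{C^*}e^{-\langle\xi,\mu\rangle}d\xi,\qquad \Phi_\gamma(\mu)=\frac1{|a_\gamma|}\int_{C^*\cap a_\gamma^\perp}e^{-\langle\xi,\mu\rangle}d\xi=\lim_{t\to\infty}t\,\Phi(\mu+ta_\gamma).$$

**Theorem 5.2 (Wachspress Coordinates).** *The two coordinate systems agree on a convex polytope exactly if it is affinely isomorphic to $\operatorname{conv}\Gamma_m$ for a decision scheme.*

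*Proof.* If $T=w$, then $\partial_\gamma(T_\gamma\Phi)=\partial_\gamma\Phi_\gamma=0$. Lemma 3.1 and Theorem 4.2 then supply the scheme.

Conversely, take a scheme and regard the $r_i$ as linear forms. Its dual cones satisfy
$$C_i^*=\{(\xi,\eta):\xi+\min(\eta,0)\,r_i\in C_{i-1}^*\}.$$
Integrating separately over $\eta>0$ and $\eta<0$ yields
$$\Phi(\mu)=\frac1{\mu_0}\prod_{i=1}^m\Big(\frac1{\mu_i}+\frac1{r_i(\mu)-\mu_i}\Big).$$
Replace $\mu$ by $\mu+ta_\gamma$ and let $t\to\infty$. The $i$-th factor is unchanged if $r_i(\gamma)=0$. Otherwise it tends to $1/(r_i(\mu)-\mu_i)$ if $\gamma_i=1$, and to $1/\mu_i$ if $\gamma_i=0$. So for $\mu_0=1$, the quotient $\Phi_\gamma/\Phi$ equals (2) with $s$ given by (3). ∎

## 6 Conclusion

The product embedding of multi-population states solves a variational problem that involves only the metric and the marginals. Among finite exponential families, zero mean curvature already forces least volume, and it occurs precisely for the sequential decisions of Definition 4.1. Our volume comparisons take place inside the simplex. They do not extend to the closed submanifolds of the sphere obtained by allowing signs in $\sqrt p$, since closed minimal submanifolds of positive dimension and codimension in a round sphere are unstable (Simons, 1968).

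## Appendix A Additional Lemmata

**Lemma A.1.** *If $\mathcal E$ is minimal, then every $a_\gamma$ is a vertex of $P$.*

*Proof.* Fix $p\in\mathcal E$, and let $f$ be the linear form corresponding to $\kappa_p\in L$. The strictly convex function $a\mapsto\langle a,G(p)^{-1}a\rangle-f(a)$ vanishes at all the distinct points $a_\gamma$. So none is a convex combination of the others. ∎

**Lemma A.2.** *If $\mathcal E$ is minimal, then $\Delta$ and all $T_\gamma$ are rational functions of $\mu$.*

*Proof.* We induct on $m$, the case $m=0$ being trivial. The idea is to identify $\Delta/T_\gamma$ with the function $\Delta$ of a minimal leaf of lower dimension.

Fix $\gamma$. The polyhedron
$$\{\eta\in L:\eta_\gamma=1,\ \eta_\beta\le0\text{ for }\beta\ne\gamma\}$$
is nonempty by Lemma A.1 and contains no line. Let $\eta$ be one of its vertices, and put $S=\{\beta:\eta_\beta=0\}$. The active constraints have full rank, so the $a_\beta$ with $\beta\in S$ span $\ker\eta$.

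Choose coordinates with $a_\gamma=(1,0,\dots,0)$ and $\ker\eta=\{0\}\times\mathbb R^m$. Let $\pi$ delete the first coordinate. Restricting $\widehat{\mathcal E}$ to $S$ gives the cone over a leaf $\mathcal E'$ of the $m$-dimensional payoff space $L|_S$. We mark its objects by primes.

For $p\in\widehat{\mathcal E}$, put $p^t=p\diamond t^\eta\in\widehat{\mathcal E}$. As $t\to\infty$,
$$G(p^t)=\begin{pmatrix}tp_\gamma&0\\0&G'(p|_S)\end{pmatrix}+o(1).$$
Consequently,
$$\kappa_{p^t}|_S\to\kappa'_{p|_S},\qquad D(p^t)/p^t_\gamma\to D'(p|_S),\qquad \pi(Mp^t)\to M'(p|_S).\tag{5}$$
The first limit lies in $L|_S$. Hence $\mathcal E'$ is minimal, and $\Delta'$ is rational by induction.

By Lemma 3.1(iii) and convexity of $C$, we have $\Delta/T_\gamma=\varphi\circ\pi$ for an analytic function $\varphi$ on $\pi(C)$. This set is the interior of the cone generated by all $\pi(a_\beta)$, so it contains the open set $C'$. The last two limits in (5) give $\varphi=\Delta'$ on $C'$. By analytic continuation, $\varphi$ is rational on the connected set $\pi(C)$.

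Thus $T_\gamma/\Delta$ is rational for every $\gamma$. In the original coordinates,
$$\sum_\gamma T_\gamma/\Delta=\mu_0/\Delta .$$
So $\Delta$ is rational, and hence so is each $T_\gamma$. ∎

**Lemma A.3.** *Suppose that (4) holds, that $m\ge1$, and that all $a_\gamma$ are vertices. Then $P$ has an edge on which $\ell_B$ is constant for every $B\in\mathcal A$ with $e_B<0$.*

*Proof.* Call such events $B$ *negative*. If there are none, any edge will do.

By (4), $\log p\in L$ on $\widehat{\mathcal E}$, so $\widehat{\mathcal E}$ consists of the vectors $\exp(Q\theta)$. Consider the real span of the functions $e^{\langle a,\theta\rangle}$, with $a$ in the group generated by the $a_\gamma$. This group is free of finite rank, so the span is a Laurent polynomial ring and has unique factorization. A *factor* will mean an irreducible factor, up to units. Let $\operatorname{Newt}(g)\subset\mathbb R^{m+1}$ be the convex hull of the exponents of $g$. With $Z_A=\sum_{\gamma\in A}e^{\langle a_\gamma,\theta\rangle}$, formula (4) becomes
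$$e^{\langle a_\gamma,\theta\rangle}=\prod_{A\in\mathcal A:\ \gamma\in A}Z_A^{e_A}.\tag{6}$$

An event $A$ grades the ring by the value of $\ell_A$ on exponents. Say that $A$ *cuts* $g$ if $g$ is not homogeneous in this grading, and let $g^A$ be its part of top degree. The difference between top and bottom degree is additive under products, and it is at most one for each $Z_B$. Hence, for nonempty $B\subseteq\Gamma$:

- If $\emptyset\ne A\cap B\ne B$, then $A$ cuts exactly one factor $g$ of $Z_B$, counted with multiplicity, and $Z_{A\cap B}=g^A\cdot(Z_B/g)$.
- Otherwise $A$ cuts no factor of $Z_B$.

For negative $B$, call a factor of $Z_B$ *private* if it is cut by some $A_0\in\mathcal A$ with $A_0\subseteq B$.

*Step 1: if a private factor $g$ of $Z_B$ divides $Z_A$, then $A\subseteq B$.* Since $B$ does not cut $g$, the factor $g$ divides each homogeneous part of $Z_A$ in the grading by $B$. If $A\not\subseteq B$, it is therefore a factor of $Z_{A\setminus B}$. But $A_0$ is disjoint from $A\setminus B$ and cuts no such factor, a contradiction.

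*Step 2: for negative $B$, there are at least two private factors.* Fix $\gamma\in B$ and apply (4) to $p\diamond e^{-t\mathbf 1_B}$. Comparing exponential rates as $t\to\infty$ gives
$$\sum_{A\in\mathcal A:\ \gamma\in A\subseteq B}e_A=1 .$$
As $e_B<0$, some member of $\mathcal A$ is a proper subset of $B$. It cuts a factor $g_1$ of $Z_B$, which is then private.

The left side of (6) is a unit, so $g_1$ also divides $Z_A$ for some $A\in\mathcal A\setminus\{B\}$. By Step 1, $A\subsetneq B$. Hence $A$ cuts a factor $g_2$ of $Z_B$, which is private. It differs from $g_1$, because $A$ cuts no factor of $Z_A$.

*Step 3: choice of the edge.* Among all factors $g$ of all $Z_B$ with $B$ negative, choose one with $\dim\operatorname{Newt}(g)$ least. This dimension is positive, since $g$ is not a unit.

Suppose that a negative event $B'$ cuts $g$. Then $B\cap B'\ne\emptyset$ and $B\not\subseteq B'$. By Step 2, some private factor $g'$ of $Z_{B'}$ is not cut by $B$. It therefore divides
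$$Z_{B\cap B'}=g^{B'}\cdot(Z_B/g).$$
By Step 1, $g'$ does not divide $Z_B$, so it divides $g^{B'}$. But $\operatorname{Newt}(g^{B'})$ is a proper face of $\operatorname{Newt}(g)$. Thus $\dim\operatorname{Newt}(g')<\dim\operatorname{Newt}(g)$, contrary to the choice of $g$.

So no negative event cuts $g$. The polytope $\operatorname{Newt}(g)$ is a Minkowski summand of $\operatorname{Newt}(Z_B)$, which is the face $\{\ell_B=1\}$ of $P$. Every edge of a Minkowski summand is parallel to an edge of the sum. This gives the required edge. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 3.2

The function $\log D$ is concave, because $G$ is linear in $p$. So $p$ maximizes $D$ on the fiber $\{q>0:Mq=Mp\}$ exactly if $\kappa_p\in(\ker M)^\perp=L$. By Lemma 3.1, (a) and (b) are equivalent.

The gradients $R_pb_i$ of $\mu_1,\dots,\mu_m$ span $R_pL$. Their Gram matrix is the covariance matrix, with determinant $D(p)$. For orthonormal tangent vectors $v_1,\dots,v_m$ at $p$, it follows that
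$$|d\mu_1\wedge\dots\wedge d\mu_m(v_1,\dots,v_m)|\le D(p)^{1/2},$$
with equality exactly if they span $R_pL$. In particular, the volume element of $\mathcal E$ is $\Delta^{-1/2}d\mu_1\cdots d\mu_m$. Since $M\circ\Pi=M$, the Jacobian of $\Pi$ on an $m$-plane $V$ at $p$ satisfies
$$J_V\Pi\le\big(D(p)/D(\Pi(p))\big)^{1/2},\quad\text{with equality exactly if }V=R_pL.\tag{7}$$
Thus (b) implies (c).

Assume (c), and let $K,Y,f$ be as in the definition of volume-minimizing. The map $\Pi\circ f$ takes values in $\mathcal E\cong\mathbb R^m$ and sends $\partial Y$ diffeomorphically onto $\partial K$. Its degree modulo two over the interior of $K$ is therefore one, so it covers $K$. Hence
$$\operatorname{vol}(K)\le\operatorname{vol}(\Pi\circ f)\le\operatorname{vol}(f),$$
which is (d). Finally, (d) implies (a) by the first variation formula. ∎

### B.2 Proof of Theorem 4.2

We will use the following restriction to faces. If a face $F$ is the zero set of $0\le f\in L$ and $p\in\widehat{\mathcal E}$, then
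$$p\diamond e^{-tf}\in\widehat{\mathcal E},\qquad p\diamond e^{-tf}\to p\diamond\mathbf 1_F\quad(t\to\infty).\tag{8}$$

**(a) implies (b).** By Lemma A.2, the $T_\gamma$ and $\Delta$ are homogeneous rational functions. Let $g$ be an irreducible homogeneous real polynomial. Let $h_\gamma$ be the order of $T_\gamma$ along $g$, and suppose $h\ne0$.

We first show that $g$ is linear, which is the toric case of the theorem of Huh (2014). Comparing polar parts in the symmetry (1) shows that $g$ divides
$$h_\gamma\,\partial_\beta g-h_\beta\,\partial_\gamma g .$$
This polynomial has smaller degree than $g$, so it vanishes. Thus $Q\nabla g(\mu)$ is a multiple of $h$ for every $\mu$. It follows that $h\in L$ and that $g$ is a polynomial in the linear form $h$. Being homogeneous and irreducible, $g$ is proportional to $h$.

Let $e$ be the order of $\Delta$ along $g$. By Lemma 3.1(iii), the polar part $(h_\gamma-e)h_\gamma/h(\mu)$ of $\partial_\gamma\log(T_\gamma/\Delta)$ vanishes. So $h_\gamma\in\{0,e\}$ for all $\gamma$. This means that $h=e\mathbf 1_A$ for an event $A$, with $g$ proportional to $\ell_A$.

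Collecting all such $g$ gives, on $\widehat{\mathcal E}$,
$$p_\gamma=c_\gamma\prod_{A\in\mathcal A:\ \gamma\in A}p(A)^{e_A}$$
with constants $c_\gamma$. By Lemma A.1, $\{\gamma\}$ is a face. Applying (8) to it with $p_\gamma=1$ gives $c_\gamma=1$.

**(b) implies (a).** By (1) and (4),
$$\kappa_p=\sum_{A\in\mathcal A}\frac{e_A}{p(A)}\mathbf 1_A\in L .$$

**(c) implies (b).** Insert (3) into (2) and extend homogeneously. This gives (4), with exponent $1$ for the events $\Gamma$, $\{\gamma_i=1\}$ and $\{r_i-\gamma_i=1\}$, and exponent $-1$ for the events $\{r_i=1\}$. Add the exponents of equal events and discard those with exponent zero.

**(b) implies (c).** By (4), $\mathcal E$ is the leaf through the barycenter. So it suffices to show that $(\Gamma,L)$ comes from a decision scheme. We induct on $m$, the case $m=0$ being trivial. From (4) and (8), every face $F$ satisfies
$$p_\gamma=\prod_{A\in\mathcal A:\ \gamma\in A}p(A\cap F)^{e_A},\qquad\gamma\in F.\tag{9}$$

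Since (b) implies (a), all $a_\gamma$ are vertices. Let $F=\{\gamma,\beta\}$ be the edge from Lemma A.3. As $p$ varies in $\widehat{\mathcal E}$, the pair $(p_\gamma,p_\beta)$ takes all positive values. So (9) shows that the exponents of the events containing $\gamma$ but not $\beta$ sum to one.

By the choice of the edge, these exponents are positive integers. Hence $\mathcal A$ contains exactly one such event $A$, and $e_A=1$. Likewise, exactly one $A'\in\mathcal A$ contains $\beta$ but not $\gamma$, and $e_{A'}=1$.

Put $v=a_\beta-a_\gamma$. Dividing the instances of (6) for $\beta$ and $\gamma$ gives
$$Z_{A'}=e^{\langle v,\theta\rangle}Z_A .$$
So there is a bijection $\alpha\mapsto\alpha'$ from $A$ to $A'$ with $a_{\alpha'}=a_\alpha+v$. Since $\ell_A(v)=-1$, the sets $A$ and $A'$ are disjoint.

The set $\Gamma^-=\Gamma\setminus A'$ is a face containing $A$. Every $f\in L$ satisfies $f_{\alpha'}=f_\alpha+f(v)$, and $\mathbf 1_{A'}\in L$. Therefore $L$ is the direct sum of $\mathbb R\mathbf 1_{A'}$ and a copy of $L^-=L|_{\Gamma^-}$, whose members are extended by $f_{\alpha'}=f_\alpha$.

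By (9), the restriction of $\widehat{\mathcal E}$ to $\Gamma^-$ satisfies (b). By induction, $(\Gamma^-,L^-)$ comes from a scheme with $m-1$ decisions. The vector $\mathbf 1_A\in L^-$ is an affine function $r_m$ of these decisions. Label $\alpha\in\Gamma^-$ by $(\alpha,0)$ and $\alpha'\in A'$ by $(\alpha,1)$. This identifies $\Gamma$ with $\Gamma_m$, and $L$ with the affine functions on it. ∎

### B.3 Proof of Corollary 4.3

The leaf $\mathcal T$ is minimal by Theorem 4.2, and $\Pi\circ\sigma=T$. So Theorem 3.2(c) gives $\operatorname{vol}(\sigma)\ge\operatorname{vol}(T)$. Because $T$ is an isometric embedding of the product metric (Boll et al., 2024, Theorem 3.1), we have $\operatorname{vol}(T)=\operatorname{vol}(\mathcal S_c)^n<\infty$.

Suppose that equality holds. By continuity, the Jacobian of $\Pi$ along $\sigma(\mathcal W)$ is one everywhere. By (7), at each point $p\in\sigma(\mathcal W)$ the tangent space is $R_pL$ and $D(p)=D(\Pi(p))$.

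The first fact puts the connected manifold $\sigma(\mathcal W)$ inside a single leaf $\mathcal E'$. It fills this leaf, since $M$ is injective there. The second fact shows that the points of $\mathcal E'$ maximize $D$ on their fibers, so $\mathcal E'$ is minimal by Theorem 3.2. By Theorem 4.2, $\mathcal E'=\mathcal T$, and hence $\sigma=T$. ∎
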